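# When are matrix Langevin mixture models on the Stiefel manifold nested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M_\kappa$ be the class of location mixtures of matrix Langevin kernels on the Stiefel manifold $V_{p,d}$ with a common positive diagonal concentration $\kappa$. On spheres these classes increase with $\kappa$. We show that for $p\ge2$ they do not, and we determine their ordering at high concentration: the matrix Langevin density with parameter $sF$ lies in $\mathcal M_{s\kappa}$ for all large $s$ if and only if $\kappa^2-F^TF$ is positive definite or zero. For scalar concentrations with $p\ge2$ and $d\ge3$, no $\mathcal M_k$ contains $\mathcal M_{k-t}$ for small $t>0$. If $p\ge4$ or $2\le p\le d-2$, and $k\ge1$, this failure persists up to $t$ of order $k^{1/3}$. That order is sharp for approximate inclusion in uniform relative error. For exact inclusion we prove that the window of failure has width $o(k)$.

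## 1. Introduction

The matrix Langevin distribution is the standard parametric model for orthonormal frames (Khatri and Mardia, 1977). Lin, Rao and Dunson (2013) used it as the kernel of a Dirichlet process mixture and proved posterior consistency. Their kernel has parameter $G\kappa$, with $G$ a frame and $\kappa$ diagonal, so it covers only part of the matrix Langevin family. In their location model all components share one $\kappa$, which acts as an inverse bandwidth and receives a prior.

We ask whether raising $\kappa$ enlarges this model. For Gaussian location mixtures the answer is yes, because a wide Gaussian is a mixture of narrower ones. It is also yes on spheres, by the classical link between von Mises–Fisher laws and exit distributions of Brownian motion (Kent, 1978; Wendel, 1980). Other mixture representations on spheres are given by Hartman and Watson (1974) and by Baringhaus and Grübel (2023), who also show that von Mises–Fisher laws are not the marginals of a homogeneous Markov process. For frames with several columns, finite mixtures have been studied by Kent (1983) and Sengupta et al. (2017), but we know of no work on nesting.

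With several columns the answer has two sides. At high concentration, multiplying every concentration by a fixed factor above one does enlarge the model. Raising only some of them never does. Raising a common concentration $k$ by a small multiple of $k^{1/3}$ does not either, except possibly on four low-dimensional manifolds.

The positive result adapts the classical method of single layer potentials, with the matrix Bessel function of the second kind of Herz (1955) as kernel. The system of differential equations involved is a Helmholtz version of the one behind Stiefel harmonics (Gelbart, 1974; Clerc, 2000). The obstruction at scale $k^{1/3}$ is a negative moment of a determinant, in the spirit of nonexistence proofs for Wishart laws (Shanbhag, 1988).

Section 2 fixes notation and recalls some geometry. Section 3 states the theorems, and Section 4 draws consequences for inference. The theorems are proved in the appendix.

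## 2. Geometry of the Stiefel manifold

Let $d\ge2$ and $1\le p\le d$. For $d\times p$ matrices write $\langle A,B\rangle=\operatorname{tr}A^TB$, and let $|A|$, $\|A\|$ and $\|A\|_*$ be the Frobenius, operator and nuclear norms. The manifold
$$V=V_{p,d}=\{X:X^TX=I_p\}$$
has dimension $n=\sum_{i=1}^p(d-i)$ and Haar probability measure $\lambda$. Let $E\in V$ consist of the first $p$ columns of $I_d$. The letters $c,C$ denote positive constants that may change from line to line.

The convex hull of $V$ is $\{\|A\|\le1\}$, and $\|Y\|_*=\max_{X\in V}\langle X,Y\rangle$. The maximum is attained at $X$ exactly when $Y=XS$ with $S\succeq0$. If $Y$ has full rank, this *polar factor* $X$ is unique and is the gradient of $\|\cdot\|_*$ at $Y$.

Throughout, $\kappa$ is diagonal with positive diagonal entries. At a point $Y$ of $V\kappa=\{Y:Y^TY=\kappa^2\}$, the normal space is $\{Y\Theta:\Theta=\Theta^T\}$.

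The polynomials vanishing on $V$ form the ideal generated by the entries of $X^TX-I$. Indeed, these equations have a Jacobian of full rank at every complex solution, so the ideal is radical. Moreover $V$ is Zariski dense in the set of complex solutions, which is a single orbit of $O(d,\mathbb C)$.

## 3. Nesting of the mixture models

The matrix Langevin density with respect to $\lambda$ is $\mathrm P_{\rm ML}(X|F)=e^{\langle F,X\rangle}/Z(F)$. Put $g(X,G,\kappa)=\mathrm P_{\rm ML}(X|G\kappa)$, which is symmetric in $X,G\in V$, and define
$$\mathcal M_\kappa=\Big\{\int g(\cdot,G,\kappa)\,P(dG):\ P\text{ a probability measure on }V\Big\}.$$
We write $\mathcal M_k$ when $\kappa=kI_p$.

For given $\kappa$ the mixing measure is unique. To see this, suppose a signed measure $\nu$ has zero mixture. Integrating the mixture against $\nu$ gives $\sum_j|\int(G\kappa^{1/2})^{\otimes j}d\nu|^2/j!=0$, so all moments of $\nu$ vanish.

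The class $\mathcal M_\kappa$ is convex, uniformly closed and invariant under $O(d)$. Hence $\mathcal M_{\kappa'}\subset\mathcal M_\kappa$ if and only if $\mathrm P_{\rm ML}(\cdot|E\kappa')\in\mathcal M_\kappa$. Further, $\mathrm P_{\rm ML}(\cdot|F)\in\mathcal M_\kappa$ if and only if some finite positive measure $\mu$ on $\{Y=G\kappa-F:G\in V\}$ satisfies
$$L(X):=\int e^{\langle Y,X\rangle}\mu(dY)=1\qquad\text{for all }X\in V.\tag{3.1}$$

When $p=1$ and $|F|<k$, run a Brownian motion $B$ from $F$ until the time $\tau$ at which $|B|=k$. Optional stopping gives $e^{\langle F,X\rangle}=\mathbb E\,e^{\langle B_\tau,X\rangle-\tau/2}$, so the spherical models are nested. For $p\ge2$ the set $V\kappa$ has codimension at least three, and Brownian motion misses it.

### 3.1. The ordering at high concentration

**Theorem 3.1.** *For any $\kappa$ and any $d\times p$ matrix $F$, the following are equivalent.*

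(a) *$\mathrm P_{\rm ML}(\cdot|sF)\in\mathcal M_{s\kappa}$ for some $s>0$.*

(b) *$\mathrm P_{\rm ML}(\cdot|sF)\in\mathcal M_{s\kappa}$ for all sufficiently large $s$.*

(c) *$\kappa^2-F^TF$ is positive definite or zero.*

*For $F$ in a compact subset of $\Omega=\{F:F^TF\prec\kappa^2\}$, the threshold in (b) can be chosen uniformly. Beyond it, the mixing measure has a smooth density proportional to*
$$b_{s,F}(G)\exp\big(-s\|G\kappa-F\|_*\big),$$
*where $b_{s,F}$ lies between two positive constants.*

In particular, $\mathcal M_{\kappa'}\subset\mathcal M_\kappa$ with $\kappa'\neq\kappa$ requires $\kappa_i'<\kappa_i$ for every $i$.

### 3.2. The window in which nesting fails

Strict inequality is not sufficient when the concentrations are close.

**Theorem 3.2.** *Let $p\ge2$ and $d\ge3$. There is $c=c(p,d)\in(0,1)$ such that $\mathcal M_{k-t}\not\subset\mathcal M_k$ whenever $k>0$ and $0<t\le c\min(k,1)$.*

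To measure the failure, define for $0<t<k$
$$\operatorname{err}(k,t)=\sup_{f\in\mathcal M_{k-t}}\ \inf_{h\in\mathcal M_k}\ \sup_{X\in V}\Big|\log\frac{h(X)}{f(X)}\Big|.$$
By rotating and mixing, the outer supremum is attained at $f=g(\cdot,E,(k-t)I)$. The quantity vanishes exactly when $\mathcal M_{k-t}\subset\mathcal M_k$.

**Theorem 3.3.** *There are constants $c,C$, depending only on $(p,d)$, such that the following hold for $k\ge1$ and $0<t<k$.*

(i) *Assume $p\ge4$ or $2\le p\le d-2$. If $t\le ck^{1/3}$, then $\mathcal M_{k-t}\not\subset\mathcal M_k$. If also $t\ge1$, then $\operatorname{err}(k,t)\ge c$.*

(ii) *For all $p$ and $d$, if $t\ge Ck^{1/3}$, then $\operatorname{err}(k,t)\le C(k/t^3)^{1/4}$.*

**Remark 3.1.** Under the assumption in (i), $k^{1/3}$ is therefore the sharp scale for approximate inclusion. For exact inclusion, Theorems 3.1 and 3.3 give, under the same assumption,
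$$ck^{1/3}\le\sup\{t\in(0,k):\mathcal M_{k-t}\not\subset\mathcal M_k\}=o(k)\qquad(k\to\infty).$$
We do not prove exact inclusion at $t=Ck^{1/3}$. The manifolds with $p\ge2$ that (i) omits are $V_{2,2}$, $V_{2,3}$, $V_{3,3}$ and $V_{3,4}$. Theorem 3.2 covers the last three.

## 4. Consequences for inference

Lin, Rao and Dunson justify their restricted kernel by an approximation argument. Theorem 3.1 with $\kappa=I$ gives an exact statement.

**Corollary 4.1.** *For each $r<1$ there is $k_0=k_0(r,p,d)$ such that, for $k\ge k_0$, the class $\mathcal M_k$ contains every mixture of the densities $\mathrm P_{\rm ML}(\cdot|F)$ with $\|F\|\le rk$.*

So any location-scale mixture of unrestricted matrix Langevin kernels with bounded parameters is a location mixture with one scalar concentration. It also follows that no density in the location model determines its $\kappa$.

The theorems also compare experiments. Say that $\kappa$ is *more informative* than $\kappa'$ if one Markov kernel carries the law $g(\cdot,G,\kappa)$ to $g(\cdot,G,\kappa')$ for every $G$ (Blackwell, 1953). This is equivalent to $\mathcal M_{\kappa'}\subset\mathcal M_\kappa$.

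Indeed, by symmetry of $g$, the inclusion provides a Markov kernel $P$ with $g(X',G,\kappa')=\int g(X,G,\kappa)P_{X'}(dX)$. Integrating over $X'$ and using uniqueness of mixing measures shows that $P$ preserves $\lambda$. Its reversal with respect to $\lambda$ is the required kernel. Conversely, a kernel as in the definition preserves $\lambda$, by averaging over $G$, and its reversal gives the inclusion.

For example, the orbit data of Lin, Rao and Dunson lie on $V_{2,3}$. By Theorem 3.2, an observation there with concentration $k$ cannot be randomized into one with slightly smaller concentration without knowing $G$.

## 5. Appendix

### Proof of Theorem 3.1

Clearly (b) implies (a).

**Proof that (a) implies (c).** By rescaling, take $s=1$. Let $\mu$ satisfy (3.1), and write $\mu_X=e^{\langle Y,X\rangle}\mu$, a probability measure for each $X\in V$. By convexity, $L\le1$ on $\{\|A\|\le1\}$.

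Given a unit vector $v$, choose $X\in V$ with $Fv=|Fv|Xv$. Since $L(X-\epsilon Xvv^T)\le L(X)$ for small $\epsilon>0$, we have $\int\langle Yv,Xv\rangle d\mu_X\ge0$. Therefore
$$|Fv|\le\int\langle G\kappa v,Xv\rangle\,d\mu_X\le|\kappa v|,$$
and $F^TF\preceq\kappa^2$.

Suppose $v$ is a null vector of $\kappa^2-F^TF$. Equality above forces $G\kappa v=Fv$ almost everywhere. Thus $Yv=0$ and $(Fv)^TY=v^T(\kappa^2-F^TF)=0$. If $p=1$, this already says $Y=0$.

Otherwise take unit vectors $a\perp Fv$ and $b\perp v$, and choose $X$ so that also $Xb=a$. Rotating $X$ by $\theta$ in the plane of $Fv$ and $a$ changes $\langle Y,X\rangle$ by $(\cos\theta-1)a^TYb$. So under $\mu_X$ the moment generating function of $a^TYb$ equals one on $[-2,0]$, whence $a^TYb=0$. Again $Y=0$ almost everywhere. In both cases $F\in V\kappa$, that is, $F^TF=\kappa^2$.

**Proof that (c) implies (b).** The case $F^TF=\kappa^2$ is trivial. Let $F$ range over a compact subset of $\Omega$. Constants may now depend on this subset and on $\kappa$. We construct a signed mixing density and then show that it is positive.

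For $s\ge1$ let $\Gamma=sV\kappa$, and let $\sigma$ be $s^n$ times the image of $\lambda$ on $\Gamma$. For an orthonormal basis $(\omega_a)$ of the skew $d\times d$ matrices, let $D_a$ be the vector field $Y\mapsto\omega_aY/s$. We write $D^\alpha$ for a product of $|\alpha|$ such fields.

Let $\varphi_S$ be the density of a $d\times p$ matrix with independent $N(0,S)$ rows, and set
$$\Phi(Y)=\int_{S\succ0}\varphi_S(Y)e^{-\operatorname{tr}S/2}\,dS,\qquad \mathcal Kf(Y)=\int_\Gamma\Phi(Y-Y')f(Y')\,\sigma(dY').$$
The operator $\mathcal K$ commutes with $O(d)$, hence with each $D_a$. Since $\int_{S\succ0}e^{-\operatorname{tr}AS}dS=c\det A^{-(p+1)/2}$, the Fourier transform of $\Phi$ is
$$\widehat\Phi(\xi)=c\det(I+\xi^T\xi)^{-(p+1)/2}.\tag{5.1}$$
At matrices of full rank, $\Phi$ is smooth and
$$\sum_{a=1}^d\frac{\partial^2\Phi}{\partial Y_{ai}\,\partial Y_{aj}}=\delta_{ij}\Phi .\tag{5.2}$$
This follows from the heat equation for $\varphi_S$ and integration by parts in $S$. There is no boundary term, because $\varphi_S(Y)$ vanishes to infinite order as $S$ becomes singular.

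We will repeatedly pass to a *flat limit*. Suppose $s\to\infty$ along a sequence and $Y_s=sG_s\kappa$ with $G_s\to G$. Let $T$ be the tangent space of $V\kappa$ at $G\kappa$. On bounded sets, $\Gamma-Y_s$ is eventually a graph over $T$ that converges smoothly to $T$. We use this graph to view $f(Y_s+\cdot)$ as a function on $T$. The measure $\sigma$ tends to a multiple $c_0\,dy$ of Lebesgue measure, and the $D_a$ tend smoothly to constant fields spanning $T$. Put $\rho(dy)=c_0\Phi(y)\,dy$ on $T$.

**Lemma 5.1.** *For bounded $f$, the function $\mathcal Kf$ is continuous on the whole matrix space. For every $r<1$ we have $\int e^{r\|y\|_*}d\rho<\infty$. In a flat limit, if continuous functions $f_s$ satisfy $|f_s(Y_s+y)|\le Ce^{r\|y\|_*}$ on $\Gamma$ and $f_s(Y_s+\cdot)\to f$ locally uniformly, then $\mathcal Kf_s(Y_s+\cdot)\to\rho*f$ pointwise.*

*Proof.* Let $S$ have eigenvalues $\tau_1\le\dots\le\tau_p$ and orthonormal eigenvectors $v_i$. Let $Y'$ be uniform on $\Gamma$. Given $Y'v_1,\dots,Y'v_{i-1}$, the vector $Y'v_i$ is uniform on a sphere of dimension $d-i$ and radius at least $s\min_j\kappa_j$. A Gaussian factor $e^{-|\cdot-y_0|^2/2\tau_i}$ has mean at most $C(\sqrt{\tau_i}/s)^{d-i}$ on that sphere. Hence, for every $Y$,
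$$\int\varphi_S(Y-Y')\,\sigma(dY')\le C\prod_i\tau_i^{-i/2}.$$
There are finitely many matrices $B_j$ with $\|B_j\|<1$ and $r\|y\|_*\le\max_j\langle B_j,y\rangle$. Since $e^{\langle B,y\rangle}\varphi_S(y)=e^{\operatorname{tr}(BSB^T)/2}\varphi_S(y-BS)$, we get
$$e^{-\operatorname{tr}S/2}\int e^{r\|Y-Y'\|_*}\varphi_S(Y-Y')\,\sigma(dY')\le Ce^{-c\operatorname{tr}S}\prod_i\tau_i^{-i/2}.$$
The right side is integrable in $S$, because the eigenvalue Jacobian $\prod_{i<j}(\tau_j-\tau_i)$ is at most $\prod_i\tau_i^{i-1}$.

For fixed $S$, the Gaussian integrals are continuous in $Y$. They converge in a flat limit, since balls of radius $R$ have $\sigma$-measure at most $CR^n$. Dominated convergence in $S$ gives all three claims. ∎

The Fourier transform of $\rho$ is computed by the following integral.

**Lemma 5.2.** *Let $Q$ be a positive definite $2p\times2p$ matrix and $J$ the standard symplectic matrix. Let $\pm z_1,\dots,\pm z_p$, with $z_j>0$, be the eigenvalues of $iJQ$. Then*
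$$\int_{\Theta=\Theta^T}\det\left[\begin{pmatrix}I\\ \Theta\end{pmatrix}^{T}Q\begin{pmatrix}I\\ \Theta\end{pmatrix}\right]^{-(p+1)/2}d\Theta=c_p\prod_{i\le j}(z_i+z_j)^{-1}.$$

*Proof.* A symplectic matrix $R$ with blocks $R_{ij}$ acts by $\Theta\mapsto(R_{21}+R_{22}\Theta)(R_{11}+R_{12}\Theta)^{-1}$, with Jacobian $|\det(R_{11}+R_{12}\Theta)|^{-(p+1)}$. So the integral is unchanged by $Q\mapsto R^TQR$. By the normal form of Williamson (1936), we may take $Q=\operatorname{diag}(z,z)$ with $z=\operatorname{diag}(z_j)$.

The matrix in brackets is now $\operatorname{Re}[(I+i\Theta)^*z(I+i\Theta)]$. Unitary matrices act symplectically, so we may replace $z$ by $U^*zU$ and average over $U\in U(p)$. Note that $I+i\Theta$ is a unitary matrix times $(I+\Theta^2)^{1/2}$, and that $\det(I+\Theta^2)^{-(p+1)/2}$ is integrable. The integral is therefore a constant times
$$\int_{U(p)}\det(\operatorname{Re}U^*zU)^{-(p+1)/2}dU=c\int_{U(p)}\int_{S\succ0}e^{-\operatorname{tr}(zUSU^*)}\,dS\,dU .$$

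The image of $dS\,dU$ under $(S,U)\mapsto USU^*$ is unitarily invariant, with eigenvalue density proportional to $\prod_{i<j}|\tau_i-\tau_j|$. The same is true of the image of Lebesgue measure on complex symmetric matrices under $B\mapsto BB^*$ (Hua, 1963, Chapter III). So the last display is a constant times $\int e^{-\operatorname{tr}(zBB^*)}dB$. This Gaussian integral has the stated value, because
$$\operatorname{tr}(zBB^*)=\sum_iz_i|B_{ii}|^2+\sum_{i<j}(z_i+z_j)|B_{ij}|^2.\qquad∎$$

**Lemma 5.3.** *There are an integer $l$ and a function $q$ on $T$, with $|q(y)|\le Ce^{-\|y\|_*}$, such that*
$$f=(p+1-\Delta_T)^l(q*\rho*f)$$
*as distributions, for every continuous $f$ with $|f|\le C'e^{r\|y\|_*}$ and $r<1$. Here $\Delta_T$ is the Laplacian on $T$.*

*Proof.* By Lemma 5.1, $\widehat\rho$ is holomorphic on the tube $T+i\mathcal B$, where $\mathcal B$ is the projection of $\{\|A\|<1\}$ onto $T$. For real $\xi\in T$, the value $\widehat\rho(\xi)$ is a constant times the integral of $\widehat\Phi$ over $\xi+T^\perp$. (Check this for each $\varphi_S$ and integrate in $S$.) By (5.1), this is the integral in Lemma 5.2 with
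$$Q(\xi)=\begin{pmatrix}I+\xi^T\xi&\xi^TG\kappa\\ \kappa G^T\xi&\kappa^2\end{pmatrix}.$$
Thus $\widehat\rho(\xi)\prod_{i\le j}(z_i+z_j)=c_1$ for a constant $c_1>0$.

For complex $\xi$, let $\zeta_1,\dots,\zeta_{2p}$ be the eigenvalues of $iJQ(\xi)$, and consider
$$\prod_{\mathcal I\subset\{1,\dots,2p\},\ |\mathcal I|=p}\Big(c_1-\widehat\rho(\xi)\prod_{i\le j,\ i,j\in\mathcal I}(\zeta_i+\zeta_j)\Big).$$
This expression is symmetric in the $\zeta_i$, so it is a polynomial in $\xi$ and $\widehat\rho(\xi)$. It vanishes for real $\xi$, hence on the whole tube. At each point some factor vanishes, which yields
$$|\widehat\rho(\xi)|\ge c(1+|\xi|)^{-p(p+1)}.$$

Set $\widehat q(\xi)=\widehat\rho(\xi)^{-1}(p+1+\operatorname{tr}\xi^T\xi)^{-l}$. On the tube, $\operatorname{Re}(p+1+\operatorname{tr}\xi^T\xi)\ge1+|\operatorname{Re}\xi|^2$. For large $l$, shifting the contour in the Fourier inversion formula gives $|q(y)|\le C\inf_{b\in\mathcal B}e^{-\langle b,y\rangle}=Ce^{-\|y\|_*}$. Finally, $(p+1-\Delta_T)^l(q*\rho)=\delta_0$, and the exponential bounds justify convolving this identity with $f$. ∎

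By rotation invariance, the constants in this lemma do not depend on $G$.

If $Y\in\Gamma$ and $Y'\in s\Omega$, then $|Y'v|<|Yv|$ for all $v\ne0$, so $Y-Y'$ has full rank. In particular $\phi(Y)=\Phi(Y-sF)$ is smooth on $\Gamma$.

**Lemma 5.4.** *The operator $\mathcal K$ is a bijection of $C^\infty(\Gamma)$, and for some integer $m$ independent of $s$,*
$$\sup_\Gamma|f|\le Cs^C\max_{|\alpha|\le m}\sup_\Gamma|D^\alpha\mathcal Kf|.\tag{5.3}$$
*The function $\psi=\mathcal K^{-1}\phi$ satisfies*
$$\int_\Gamma e^{\langle Y,X\rangle}\psi(Y)\,\sigma(dY)=e^{\langle sF,X\rangle}\qquad(X\in V).\tag{5.4}$$

*Proof.* Identify $\Gamma$ with $V$. The Casimir operator $-s^2\sum D_a^2$ is elliptic and does not depend on $s$. Its eigenspaces $\mathcal H_\ell$, indexed by the eigenvalue, are finite dimensional and preserved by $\mathcal K$. Their algebraic sum is the space of polynomial functions on $V$.

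Put $M=p(p+1)/2$. By (5.1), $\int f\,\mathcal Kf\,d\sigma\ge c\|f\sigma\|_{H^{-M}}^2$, with the Sobolev norm taken in the matrix space. Each $f\in\mathcal H_\ell$ has an extension, supported in a tubular neighbourhood of $\Gamma$, whose $H^M$ norm is at most $Cs^C(1+\ell)^{M/2}\|f\|_{L^2(\sigma)}$. Pairing $f\sigma$ with this extension shows that $\mathcal K\succeq cs^{-C}(1+\ell)^{-M}$ on $\mathcal H_\ell$. Bijectivity and (5.3) follow by Sobolev embedding.

Now let $f\in\mathcal H_\ell$ and $u=\mathcal Kf$. On the convex set $s\Omega$, the function $u$ solves (5.2). In particular $\Delta u=pu$, so $u$ is real analytic there. The functional $P\mapsto P(\partial)u(0)$ annihilates the ideal generated by the entries of $X^TX-I$. By Section 2, it is a functional on polynomial functions on $V$. By equivariance it vanishes on all eigenspaces other than $\mathcal H_\ell$, so it is integration against some $h\in\mathcal H_\ell$. Comparing Taylor series gives
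$$\mathcal Kf(Y)=\int_Ve^{\langle Y,X\rangle}h(X)\,\lambda(dX)$$
on $s\Omega$, and on $\Gamma$ by continuity. The linear map $f\mapsto h$ is injective because $\mathcal K$ is, so it maps onto $\mathcal H_\ell$.

Finally,
$$\mathcal Kf(sF)=\int\phi f\,d\sigma=\int\psi\,\mathcal Kf\,d\sigma.$$
Thus the two sides of (5.4) have the same integral against every polynomial $h$, and so they agree. ∎

We will estimate $\psi$ using the weight $w(Y)=\|Y-sF\|_*$.

**Lemma 5.5.** *There is $r<1$ such that $|w(Y')-w(Y)|\le r\|Y'-Y\|_*$ for all $Y,Y'\in\Gamma$.*

*Proof.* By homogeneity take $s=1$. Suppose $(w(Y')-w(Y))/\|Y'-Y\|_*\to1$ along a sequence of triples $(F,Y,Y')$. Write $Y'=Y+hy$ with $h>0$ and $\|y\|_*=1$, and let $X$ be the polar factor of $Y'-F$. Then $w(Y')-w(Y)\le h\langle X,y\rangle$. Passing to a subsequential limit, in which $h$ may be zero, we obtain
$$\langle X,y\rangle=1,\qquad\langle X,Y-F\rangle=w(Y')-h=w(Y),\qquad Y^Ty+y^TY=-hy^Ty .$$
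Hence $y=XS'$ and $Y-F=XS$, with $0\neq S'\succeq0$ and $S\succ0$. For $N=Y^TX$ we have
$$NS+SN^T=S^2+\kappa^2-F^TF\succ0,$$
so all eigenvalues of $N$ have positive real part. But $NS'+S'N^T\preceq0$, and therefore
$$S'=\int_0^\infty e^{-uN}(NS'+S'N^T)e^{-uN^T}du\preceq0,$$
a contradiction. ∎

Increase $m$ so that $m\ge2l+1$, and define $\|f\|_j=\max_{|\alpha|\le j}\sup_\Gamma e^{w}|D^\alpha f|$.

**Lemma 5.6.** *There is $C_0$ such that, for every $\epsilon>0$, all $s\ge s(\epsilon)$ and all $f\in C^\infty(\Gamma)$,*
$$\|f\|_0\le C_0\|\mathcal Kf\|_m+\epsilon\|f\|_1 .$$

*Proof.* Suppose this fails for a pair $(C_0,\epsilon)$. Then along a sequence $s\to\infty$, with $F$ allowed to vary, there are functions $f_s$ with
$$\|f_s\|_0=1,\qquad\|f_s\|_1\le1/\epsilon,\qquad\|\mathcal Kf_s\|_m\le1/C_0.$$
Let $Y_s$ maximize $e^w|f_s|$, and pass to a flat limit. By Lemma 5.5 and the Arzelà–Ascoli theorem, a subsequence of $e^{w(Y_s)}f_s(Y_s+\cdot)$ converges locally uniformly to some $f$ with $|f(0)|=1$ and $|f|\le e^{r\|y\|_*}$.

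The same compactness applies to $e^{w(Y_s)}\mathcal Kf_s$, whose limit is $\rho*f$ by Lemma 5.1. Thus $\rho*f$ is of class $C^{m-1}$, and its derivatives up to that order are bounded by $CC_0^{-1}e^{r\|y\|_*}$. Lemma 5.3 gives $1=|f(0)|\le C/C_0$, with $C$ independent of $C_0$ and $\epsilon$. This is false for large $C_0$. ∎

*Bounds on $\phi$.* In the integral for $\Phi(sU)$, replace $S$ by $sS$. The exponent becomes $-\frac s2\operatorname{tr}(U^TUS^{-1}+S)$, which has a unique nondegenerate maximum at $S=(U^TU)^{1/2}$. Laplace's method gives
$$\Phi(sU)=s^\gamma e^{-s\|U\|_*}\big(a(U)+o(1)\big),\tag{5.5}$$
uniformly on compact sets of matrices of full rank. Here $\gamma=\gamma(p,d)$, and $a$ is positive and continuous.

The integral defining $\Phi$ is holomorphic where $\operatorname{Re}Y^TY\succ0$. There $|\Phi(Y)|\le\Phi(\tilde Y)$ for any real $\tilde Y$ with $\tilde Y^T\tilde Y=\operatorname{Re}Y^TY$. So (5.5) gives $|\phi(Y+y)|\le Ce^{C|y|}\phi(Y)$ for $Y\in\Gamma$ and complex $y$ with $|y|\le cs$.

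A derivative $D^\alpha\phi(Y)$ of order $j$ is the mixed derivative $\partial_{x_1}\cdots\partial_{x_j}$ at zero of $\phi(e^{x_1\omega_{a_1}/s}\cdots e^{x_j\omega_{a_j}/s}Y)$. Let $j\le3s$, and let the $x_i$ range over complex discs of a small fixed radius. The argument of $\phi$ then moves by at most $\min(Cj,cs)$. Cauchy's estimate yields
$$\|\phi\|_j\le C^{j+1}s^\gamma\qquad(j\le3s).\tag{5.6}$$

*Bounds on $\psi$.* Applying Lemma 5.6 to each $D^\alpha\psi$ gives $\|\psi\|_j\le C_0\|\phi\|_{j+m}+\epsilon\|\psi\|_{j+1}$. Iterating $j_0=\lfloor s\rfloor$ times,
$$\|\psi\|_1\le C_0\sum_{j=1}^{j_0}\epsilon^{j-1}\|\phi\|_{j+m}+\epsilon^{j_0}\|\psi\|_{j_0+1}.$$
Since $0\le w\le Cs$, the bounds (5.3) and (5.6) give $\|\psi\|_{j_0+1}\le e^{Cs}s^\gamma$. None of these constants depends on $\epsilon$. Fixing $\epsilon$ small enough, we conclude that $\|\psi\|_1\le Cs^\gamma$ for all large $s$.

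*Positivity.* Take any sequence $s\to\infty$, parameters $F_s\to F$ and points $Y_s\in\Gamma$, and pass to a flat limit. By the bound on $\|\psi\|_1$, (5.5) and Lemma 5.5, a subsequence of $\psi(Y_s+\cdot)/\phi(Y_s)$ converges locally uniformly to some $f$ with $|f|\le Ce^{r\|y\|_*}$. Lemma 5.1 and (5.5) give
$$\rho*f(y)=e^{-\langle X,y\rangle},$$
where $X$ is the polar factor of $G\kappa-F$.

By Lemma 5.5, $|\langle X,y\rangle|\le r\|y\|_*$ on $T$. So $e^{-\langle X,y\rangle}/\int e^{\langle X,\cdot\rangle}d\rho$ solves the same equation with the same growth bound, and it equals $f$ by Lemma 5.3. Thus $f(0)=1/\int e^{\langle X,\cdot\rangle}d\rho$, which lies between two positive constants.

Since the sequence was arbitrary, $c\phi\le\psi\le C\phi$ on $\Gamma$ for all large $s$, uniformly in $F$. Together with (5.4) and (5.5), this proves the theorem. ∎

### Proof of Theorem 3.2

Here and in the next proof, $F=(k-t)E$ and $Y=kG-F$, and constants depend only on $(p,d)$ unless stated otherwise. Put $A=k\big(I-\frac12(E^TG+G^TE)\big)\succeq0$, and let $Y_T$ be the component of $Y$ tangent to $V$ at $E$. Then
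$$Y=Y_T+E(tI-A),\qquad|Y_T|^2+|A|^2=|Y-tE|^2=2k\operatorname{tr}A.\tag{5.7}$$

Suppose $\mu$ satisfies (3.1) and $t\le1$. By averaging, we may assume $\mu$ is invariant under $G\mapsto\operatorname{diag}(R,I_{d-p})GR^T$ for $R\in O(p)$. Let $\mathbb E$ denote expectation under $e^{\langle Y,E\rangle}\mu$. The law of $A$ is then invariant under orthogonal conjugation. Write $\alpha=A_{11}$, $\beta=A_{22}$ and $m=t-\mathbb E\beta$.

Rotate $E$ by $\theta$ in the coordinate plane $(i,j)$, where $i\le p$ and $i<j\le d$. By (3.1),
$$\mathbb E\,e^{x(\cos\theta-1)+y\sin\theta}=1,\qquad x=Y_{ii}+Y_{jj},\quad y=Y_{ji}-Y_{ij},$$
where entries in columns beyond $p$ are read as zero. The second derivative at $\theta=0$ gives $\mathbb Ey^2=\mathbb Ex\in\{m,2m\}$. Summing over planes, we find $m\ge0$ and $\mathbb E|Y_T|^2\le Cm$.

Now use the plane $(1,3)$, and also reverse the sign of the second column of the frame. This multiplies the integrand by $e^{2\beta-2t}$. Hence $\mathbb Ee^{2\beta}=e^{2t}$ and $\mathbb E(y^2-x)e^{2\beta}=0$. It follows that $\mathbb E\,x(e^{2\beta}-1)=\mathbb E\,y^2(e^{2\beta}-1)\ge0$. Since $x\le2t-\alpha$,
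$$\mathbb E\,\alpha(e^{2\beta}-1)\le2t(e^{2t}-1)\le Ct^2 .$$

By conjugation invariance, $(\alpha,\beta)$ has the law of $(a-b\cos\vartheta,\ a+b\cos\vartheta)$, where $0\le b\le a$ and $\vartheta$ is uniform and independent of $(a,b)$. For $j\ge1$, integration by parts in $\vartheta$ gives
$$\mathbb E(\beta-\alpha)\beta^j=2j\,\mathbb E\,b^2\sin^2\vartheta\,\beta^{j-1}\le2j\,\mathbb E\alpha\beta^j .$$
Thus $\mathbb E\beta^{j+1}\le(2j+1)\mathbb E\alpha\beta^j$. Summing the exponential series,
$$\mathbb E(e^{2\beta}-1-2\beta)\le4\,\mathbb E\,\alpha(e^{2\beta}-1)\le Ct^2 .$$
The left side is at least $2\mathbb E\beta^2$, and it equals $e^{2t}-1-2t+2m\ge2m$. So $m\le Ct^2$ and $\mathbb E|A|^2\le p^2\mathbb E\beta^2\le Ct^2$.

Taking expectations in (5.7) gives $2kp(t-m)\le Ct^2$. If $t$ is below a small constant, then $m\le t/2$, and so $t\ge ck$. Inclusion therefore requires $t\ge c\min(k,1)$, and decreasing $c$ gives the theorem. ∎

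### Proof of Theorem 3.3

**Part (i).** By Theorem 3.2, it suffices to fix $t_0\in(0,1]$ and rule out a sequence with
$$t\ge t_0,\qquad t^3/k\to0,\qquad\operatorname{err}(k,t)\to0.$$
Along such a sequence there are positive measures $\mu$ whose transforms $L$ tend to one uniformly on $V$. By convexity, eventually $L\le2$ on $\{\|\cdot\|\le1\}$.

Fix a small $\theta>0$, depending on $t_0$, and put $\delta=\theta/t\le\theta/t_0$. We may assume that $\delta$ converges. For a symmetric $2\times2$ matrix $H$ with $\|H\|\le\frac12$, let $W=I-\delta^2(I-H)$. Define $X_H\in V$ by applying to $E$ the orthogonal matrix
$$\begin{pmatrix}\sqrt{I-W^2}&-W\\W&\sqrt{I-W^2}\end{pmatrix}.$$
It acts on the coordinates $(1,2;p+1,p+2)$ if $d\ge p+2$, and on $(1,2;3,4)$ otherwise, in which case $p\ge4$.

We can write $X_H=\xi(W)+ES_H$, where $\xi(W)$ is tangent at $E$ and linear in $W$. The matrix $S_H$ is block diagonal, with $j\in\{1,2\}$ blocks $\sqrt{I-W^2}$ and an identity block. Put
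$$h(x)=\sqrt{2-\delta^2}-\sqrt{2(1-x)-\delta^2(1-x)^2},$$
and define a symmetric $2\times2$ matrix $B=B(Y)$ by $\langle B,H\rangle=\delta^2\langle Y,\xi(H)\rangle$. By (5.7),
$$\langle Y,X_H-X_0\rangle=\langle B,H\rangle-j\theta\operatorname{tr}h(H)-\langle A,S_H-S_0\rangle.\tag{5.8}$$

We show that the last term is negligible. In $S_H$, replace the blocks $\sqrt{I-W^2}$ by zero and multiply the identity block by $1-\delta^2$. This turns $X_H$ into a matrix $X_H-ES'$ of operator norm at most $1-\delta^2/2$, where $0\preceq S'\preceq C\delta I$. Since $A\succeq0$, we have $\langle Y,ES'\rangle\le t\operatorname{tr}S'\le C$. Hence $L(X_H+N)\le C$ whenever $\|N\|\le\delta^2/2$, and so
$$\int e^{c\delta^2|Y|}e^{\langle Y,X_H\rangle}\,d\mu\le C.\tag{5.9}$$
On $\{\delta^2|Y|\le R\}$, the identity (5.7) gives
$$|\langle A,S_H-S_0\rangle|\le C\delta\operatorname{tr}A\le\frac{C_R}{k\delta^3}\longrightarrow0 .$$

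By (5.9), the laws of $B$ under $e^{\langle Y,X_0\rangle}\mu$ are tight, so we may pass to a weak limit. Integrate $e^{\langle Y,X_H\rangle}$ using (5.8), and remove the truncation at $R$ by (5.9). We obtain a random symmetric matrix $B$ with
$$\mathbb E\,e^{\langle B,H\rangle}=\exp\big(j\theta\operatorname{tr}h(H)\big)\qquad(\|H\|\le\tfrac12),$$
where $h$ is taken at the limiting value of $\delta$.

Let $h_4$ be the coefficient of $x^4$ in $h$. It tends to $5\sqrt2/128$ as $\delta\to0$. The terms of degree four on the right are $\gamma\operatorname{tr}H^4+O(\theta^2)$, where $\gamma=j\theta h_4$ and
$$\operatorname{tr}H^4=H_{11}^4+H_{22}^4+4H_{12}^2(H_{11}^2+H_{11}H_{22}+H_{22}^2)+2H_{12}^4 .$$
Comparing coefficients gives, up to errors $O(\theta^2)$,
$$\mathbb EB_{11}^2B_{22}^2=0,\qquad\mathbb EB_{11}B_{22}B_{12}^2=2\gamma,\qquad\mathbb EB_{12}^4=3\gamma .$$
Therefore $\mathbb E(\det B)^2=-\gamma+O(\theta^2)$. This is negative for small $\theta$, a contradiction.

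**Part (ii).** Put $b=k^2-(k-t)^2\ge kt$ and $\epsilon=kb^{-3/4}\le(k/t^3)^{1/4}$. We may assume $\epsilon\le1$.

For any real square matrix $N$, the Riccati equation $S^2+N^TS+SN=bI$ has a unique positive definite solution (Lancaster and Rodman, 1995). Let $S(X)$ be the solution for $N=X^TF$. The equation says exactly that $F+XS(X)\in kV$.

We first show that $S(X)$ varies slowly. Write $S=S(X)$, $S'=S(X')$ and
$$\Delta=|(X-X')S^{1/2}|,\qquad\Delta'=|(X-X')S'^{1/2}|.$$
The Riccati equation implies $b|S^{-1}v|^2-2\langle Xv,FS^{-1}v\rangle=|v|^2$ for every $v$. Let $S^{-1}v=\eta S'^{-1}v$ with $v\ne0$, and put $u=S'^{-1}v$. Subtracting $\eta$ times the identity for $X'$ from the identity for $X$ gives
$$(\eta-1)(\eta b|u|^2+|v|^2)=2\eta\langle(X-X')v,Fu\rangle .$$
Now $\eta b|u|^2+|v|^2\ge(\eta b)^{3/4}|u|^{3/2}|v|^{1/2}$ and $|(X-X')v|\le\Delta'(|u||v|)^{1/2}$. Hence $|\eta-1|\eta^{-1/4}\le2\epsilon\Delta'$, which implies $\max(\eta,1/\eta)\le(1+2\epsilon\Delta')^4$. By symmetry in $X$ and $X'$,
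$$\ell^{-1}S\preceq S'\preceq\ell S,\qquad\ell=\big(1+2\epsilon\min(\Delta,\Delta')\big)^4.\tag{5.10}$$

Next, for any $S\succ0$ with eigenvalues $\tau_1\ge\dots\ge\tau_p$, define
$$v_S(R)=\lambda\{X':|(X-X')S^{1/2}|\le R\},\qquad z(S)=\int e^{-|(X-X')S^{1/2}|^2/2}\lambda(dX').$$
Neither depends on $X$. With $R_i=\min(1,R/\sqrt{\tau_i})$, we claim that $v_S(R)\asymp\prod_iR_i^{d-i}$.

To see this, take $S$ diagonal and $X=E$, and draw the columns of $X'$ in order. Given its predecessors, column $i$ is uniform on a unit sphere of dimension $d-i$, which gives the upper bound. For the lower bound, require column $i$ to lie within $c_iR_i$ of $e_i$, where $c_1\ll\dots\ll c_p\ll1$. As the $R_i$ increase, the sphere at step $i$ then passes within $c_iR_i/2$ of $e_i$.

It follows that $v_S(R)\le CR^nv_S(1)$ for $R\ge1$, and that $z(S)\asymp v_S(1)$. The same growth bound shows that the derivative of $\log z(e^xS)$ in $x$ is bounded uniformly in $S$. Since $z$ decreases in the positive definite order, (5.10) gives $|\log(z(S')/z(S))|\le C\log\ell$.

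Let $\mu$ be the image of $e^{-\operatorname{tr}S'}z(S')^{-1}\lambda(dX')$ under $X'\mapsto X'S(X')$. This is a positive measure on $kV-F$, and
$$L(X)-1=\frac1{z(S)}\int(e^{-a'}-e^{-a})\,\lambda(dX'),\qquad a=\frac{\Delta^2}2,\quad a'=\frac{\Delta'^2}2+\log\frac{z(S')}{z(S)}.$$
By (5.10), $|a-a'|\le C\epsilon(1+\Delta)^6$ and $\Delta^2\le C(1+\Delta')^6$. Thus $\min(a,a')\ge c\Delta^{2/3}-C$, and the integrand is at most $C\epsilon e^{-c\Delta^{2/3}}$ in absolute value. The growth bound on $v_S$ now gives $|L(X)-1|\le C\epsilon$ uniformly on $V$.

The function $L\cdot\mathrm P_{\rm ML}(\cdot|F)$ is a positive multiple of a member of $\mathcal M_k$, and its integral is $1+O(\epsilon)$. Normalizing it shows that $\operatorname{err}(k,t)\le C\epsilon$ once $\epsilon$ is below a small constant. ∎
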